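# A Short Proof That Optimal Screening Is Robust to Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized screening policies are computed from estimated models, so their recommendations should withstand small estimation errors. Ahuja, Zame and van der Schaar gave such a guarantee for their DPSCREEN framework: outside a closed lower dimensional set of models and beliefs, the optimal screening date is locally constant. Their proof rests on representing the value function by finitely many alpha vectors. We give a short proof that needs no such representation. Once the normalization is removed from the Bellman equation, each recommendation is seen to be optimal on a closed set, and the exceptional set is the union of the boundaries of these sets. The argument does not require unique optimizers, and it extends to real-valued external information.

## 1 Introduction

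Screening schedules that adapt to a patient's risk and test history depend on a model fitted to data. A recommendation deserves trust only if it survives small errors in that fit. Ahuja, Zame and van der Schaar [1] developed a general framework for personalized screening, and their Theorem 1 supplies this guarantee. It says that the optimal recommendation, as a function of the model and the clinician's belief, is locally constant off a closed lower dimensional set.

A proof appears to face three obstacles. (1) Bayes' rule divides by a probability that may vanish, so the posterior need not be continuous. (2) The usual remedy is to write the value function as a maximum of linear functions, given by alpha vectors, but these must then be matched across models. (3) Alpha vectors can tie, even when they recommend the same date, and these ties must be controlled. The proof in [1] takes this route. It establishes piecewise linearity and convexity (Lemma 1 and Appendix D there). It then takes a common continuous indexing of the alpha vectors and discards the points at which the optimal index is not unique (Appendix F there).

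We avoid all three obstacles. The division in Bayes' rule cancels in the Bellman equation, so the value of each recommendation is continuous. Each of the finitely many recommendations is therefore optimal on a closed set, and the boundary of a closed set is nowhere dense. The full proof is in Appendix A. It uses no alpha vectors, no convexity, no enumeration of policies and no result of [1]. Its two ingredients are classical and are credited in Section 5.

Appendices B and C prove two refinements that the theorem does not need. Section 4 clarifies the role of the uniqueness assumption of [1].

## 2 Model and Problem Formulation

We use the model of [1]. The patient's features are fixed and omitted from the notation.

**Time and Disease Model** The dates are $1,\dots,T$. The patient follows a hidden trajectory $\vec s\in\mathcal S^T$, where $\mathcal S$ is finite and contains an absorbing disease state $D$. The distribution of $\vec s$ need not be Markov.

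**Tests and External Information** A test at date $t$ gives a result $Z(t)$ in a finite set $\mathcal Z$. Results in $\mathcal Z^+\subset\mathcal Z$ establish the diagnosis. At every date the patient also sees a signal $Y(t)$ in a finite set $\mathcal Y$. Given $\vec s$, the results and signals are independent.

**Arrival** The patient returns on the recommended date, or earlier if the signal exceeds a threshold $\tilde y$.

**Optimal Screening Policy** Let $\mathcal T_s$ be the set of test dates, $t_D$ the date of onset and $t_d$ the date of detection (or $T$, if the disease is missed). Given a weight $w$, a discount factor $\delta\in(0,1)$ and a delay cost $C$, an optimal policy minimizes

$$(1-w)\,\mathbb E\Big[\sum_{t\in\mathcal T_s}\delta^t\Big]+w\,\mathbb E\big[C(t_d-t_D;t_D)\big].\tag{1}$$

In [1] this cost is split into charges $\tilde C(\vec s,t,z,l)$ incurred at the visits, where $l\in\{0,1\}$ records whether the diagnosis has already been made. Our theorem holds for any real-valued $\tilde C$.

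**Space of Models** Models $m$ range over a topological space $M$. As in [1], the probabilities $\Pr_m(Z(t)=z\mid\vec s)$ and $\Pr_m(Y(t)=y\mid\vec s)$ are continuous in $m$. In statements about dimension or measure, $M$ is a $d$-dimensional parameter set, that is, a Borel subset of $\mathbb R^d$ with nonempty interior.

## 3 Proposed Approach

**Beliefs** Let $\Theta=\mathcal S^T\times\{0,1\}$. A *belief* $b$ is a probability vector on $\Theta$. Write $\mathcal B$ for the simplex of beliefs and $L=M\times\mathcal B$. For $u\in\mathbb R_+^\Theta$, write $|u|$ for the sum of its entries.

**Bellman Equations** At a visit on date $t<T$ the clinician chooses a *plan* $\tau:\mathcal Z\to\{t+1,\dots,T\}$, which assigns a follow-up date to each test result. There are finitely many plans. They may be restricted to any nonempty subset, for instance by fixing entries that have no effect.

An *outcome* $o=(z,r,y)$ consists of the test result $z$, the date $r$ of the next visit and the signal $y$ on that date. It is feasible if $r=\tau(z)$, or if $t<r<\tau(z)$ and $y>\tilde y$. Given $\vec s$, a feasible outcome has probability

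$$\Pr\nolimits_m(Z(t)=z\mid\vec s)\;\Pr\nolimits_m(Y(r)=y\mid\vec s)\prod_{t<j<r}\Pr\nolimits_m(Y(j)\le\tilde y\mid\vec s).\tag{2}$$

Let $K_{t,o}(m)$ be the matrix that multiplies the mass at $(\vec s,l)$ by (2) and, if $z\in\mathcal Z^+$, moves it to $(\vec s,1)$. Under the belief $b$, the outcome has probability $p_o=|K_{t,o}(m)b|$, and the posterior is $\hat b_o=K_{t,o}(m)b/p_o$.

Let $c_t(m)\in\mathbb R^\Theta$ have entries $\sum_z\Pr_m(Z(t)=z\mid\vec s)\,\tilde C(\vec s,t,z,l)$. Both $K_{t,o}$ and $c_t$ are continuous in $m$. In this notation the Bellman equation of [1] reads $V_T(m,b)=-c_T(m)\cdot b$ and, for $t<T$,

$$V_t(m,b)=\max_\tau\Big[-c_t(m)\cdot b+\sum_{o=(z,r,y)}p_o\,V_r(m,\hat b_o)\Big].\tag{3}$$

The sum runs over the outcomes feasible for $\tau$, and terms with $p_o=0$ are zero.

### 3.1 Robustness

**Optimal Recommendations** For $\ell=(m,b)\in L$, let $A_t(\ell)$ be the set of maximizers in (3). Call $\ell$ a *tie* if some $A_t(\ell)$ has more than one element. Fix an order on the plans, and let $\tau^*(\ell,z,t)$ be the date that the first member of $A_t(\ell)$ assigns to $z$.

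To define $\tau^*$, the authors of [1] instead assume that (1) has a unique solution in every model. Their proof uses this assumption in the following form.

> **(U)** For each belief $b$, the models $m$ for which $(m,b)$ is a tie form a set of measure zero.

We need (U) only for the statement about measure.

**Dimension** The space $L$ is a subset of $\mathbb R^n$ with nonempty interior, where $n=d+|\Theta|-1$. We call a subset *lower dimensional* if it contains no $n$-dimensional ball. This is the usual notion: a subset of $\mathbb R^n$ has topological dimension less than $n$ exactly when it contains no such ball [2, Theorem IV 3].

**Theorem 1.** *There is a closed nowhere dense set $E\subset L$, consisting only of ties, such that every $A_t$, and hence $\tau^*$, is locally constant on $L\setminus E$. When $M$ is a parameter set, $E$ is lower dimensional, and under (U) it has Lebesgue measure zero.*

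This contains Theorem 1 of [1], however the uniqueness assumption is read. Lower dimensionality needs no uniqueness at all. If maximizers are unique everywhere, then $E$ is empty. Under (U), suppose the true model and the belief are drawn from a distribution with a density. Then, with probability 1, all sufficiently accurate estimates produce the same recommendation as the true model.

### 3.2 Refinements

**Shape of the Exceptional Set** Under further hypotheses, $E$ lies in explicit hypersurfaces.

**Proposition 1.** *(a) Fix $m$, and suppose that $(m,b)$ is not a tie for a dense set of beliefs $b$. Then $\{b:(m,b)\in E\}$ lies in finitely many hyperplanes, none of which contains $\mathcal B$.*

*(b) Suppose that $M\subset\mathbb R^d$ is open and connected and that the model probabilities are real analytic in $m$. Then $E$ lies in the zero set of a real analytic function that is not identically zero on $L$. No uniqueness assumption is needed.*

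**Real-Valued Signals** In the breast cancer illustration of [1], the signal is a lump size observed with additive noise. If the noise has a density, the construction of finitely many alpha vectors is unavailable. Our proof still applies.

**Proposition 2.** *Let $M\subset\mathbb R^d$. Suppose that, given $\vec s$, each $Y(t)$ has a density $f_t(y\mid\vec s,m)$ on $\mathbb R$ that is continuous in $m$ for every $y$. Replace $\Pr_m(Y(r)=y\mid\vec s)$ in (2) by this density, and the sum over $y$ in (3) by an integral. Then Theorem 1 remains true.*

## 4 Illustrative Example

Problem (1) concerns only the prior, whereas $\tau^*$ is defined at every belief. We show that uniqueness in (1) alone does not give an exceptional set of measure zero. This is why Theorem 1 treats dimension and measure separately.

**Model description** Take $T=3$, $\mathcal S=\{H,D\}$, $w=1/2$ and $C(k;t_D)=k$. The test is positive exactly when the current state is $D$. Let $M=[0,1]$, and let $P\subset M$ be a closed nowhere dense set of positive measure. Put $g=0$ on $P$, and put $g(m)=\rho\sin(1/\rho)$ elsewhere, where $\rho=\operatorname{dist}(m,P)$. Then $g$ is continuous and takes both signs in every neighborhood of every point of $P$.

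The signal can exceed the threshold only on date 2. It fails to do so with probability $g^+(m)=\max(g(m),0)$ if the trajectory begins $HH$, with probability $g^-(m)=\max(-g(m),0)$ if it begins $HD$, and with probability 0 otherwise.

In every model the prior is concentrated on $DDD$. Testing on date 1 then costs $\delta/2$ and ends screening, while waiting costs at least $1/2$. So (1) has a unique solution, up to its behavior on histories that never occur.

**Comparison of follow-up dates** Consider a negative test on date 1, under an arbitrary belief $b$. The choice between dates 2 and 3 matters only if the signal does not exceed the threshold. The advantage of date 3 over date 2 is therefore

$$g^+(m)\,\alpha(b)-g^-(m)\,\beta(b),$$

where the linear forms $\alpha$ and $\beta$ do not depend on $m$.

Let $b_0$ put mass $1/2$ on each of $(HHH,0)$ and $(HDD,0)$. On the first trajectory, waiting saves a test, so $\alpha(b_0)=\delta^2/4>0$. On the second, it adds one period of delay and saves at most the test on date 2, so $\beta(b_0)\ge(1-\delta^2)/4>0$.

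Both forms remain positive on an open neighborhood $N$ of $b_0$. For $b\in N$, date 3 is strictly better when $g(m)>0$, and date 2 is strictly better when $g(m)<0$. However ties are broken, $\tau^*$ thus fails to be locally constant at every point of $P\times N$. This set is lower dimensional but has positive measure.

## 5 Related Works

**Screening frameworks:** The model and the robustness theorem are due to Ahuja, Zame and van der Schaar [1]. Theirs is the only earlier proof of the theorem that we know. Li, Toumazis and Xiang [3] treat model error differently, by designing robust policies for lung cancer screening.

**Partially observed control:** Alpha vectors go back to Smallwood and Sondik [4]. Writing the Bellman equation for unnormalized beliefs is also standard. Krishnamurthy [5, Section IV] presents it and notes that it leads to piecewise linearity. We borrow the device and take only continuity from it. The effect of model error on the value of a policy is studied in [6]–[8], whereas Theorem 1 concerns the action itself. Pokou [9] relates decision boundaries in Markov decision processes to ties between actions, as Step 3 of our proof does.

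**Continuity of maximizers:** The closedness of optimality regions is a special case of Berge's maximum theorem [10]. Our boundary argument is the elementary finite case of the generic continuity of semicontinuous correspondences; see Fort [11]. Daniilidis and Pang [12] obtain lower dimensional exceptional sets for semialgebraic correspondences by using stratifications. We invoke none of these results. Our contribution is to show that the finite case, applied to plans instead of alpha vectors, already yields the theorem of [1].

## 6 Conclusion

Optimal screening recommendations are robust because there are finitely many plans and each is optimal on a closed set. Piecewise linearity of the value function helps to describe the exceptional set, but it is not needed to show that the set is small. Dropping it shortens the proof and allows real-valued signals.

## Appendix

### Appendix A

**Proof of Theorem 1.**

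*Step 1: Remove the normalization.* For $m\in M$ and $u\in\mathbb R_+^\Theta$, define $W_T(m,u)=-c_T(m)\cdot u$ and, for $t<T$,

$$Q_{t,\tau}(m,u)=-c_t(m)\cdot u+\sum_{o=(z,r,y)}W_r\big(m,K_{t,o}(m)u\big),\qquad W_t=\max_\tau Q_{t,\tau},\tag{4}$$

summing over the outcomes feasible for $\tau$. The sums and maxima are finite. By backward induction, these functions are therefore continuous, and $W_t(m,\lambda u)=\lambda W_t(m,u)$ for $\lambda\ge0$. In particular, $W_r(m,K_{t,o}(m)b)$ equals $p_oW_r(m,\hat b_o)$, and is zero if $p_o=0$. So on $L$ the recursion (4) is exactly (3): $W_t=V_t$, and $Q_{t,\tau}$ is the expression in brackets.

*Step 2: Take boundaries.* The plan $\tau$ is optimal at date $t$ precisely on the closed set $F_{t,\tau}=\{\ell\in L:Q_{t,\tau}(\ell)=W_t(\ell)\}$. Taking boundaries in $L$, put

$$E=\bigcup_{t,\tau}\partial F_{t,\tau}.$$

The boundary of a closed set $F$ is closed and nowhere dense, because an open subset of $\partial F\subset F$ lies in the interior of $F$, which misses $\partial F$. The finite union $E$ is thus closed and nowhere dense, and so contains no ball. A point outside $E$ has a neighborhood that, for every $(t,\tau)$, lies either inside $F_{t,\tau}$ or outside it. Every $A_t$ is constant on this neighborhood.

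*Step 3: Only ties are exceptional.* If $\ell$ is not a tie, then at each date one plan is strictly better than all others. By continuity this persists near $\ell$, so $\ell\notin E$. Under (U), each section $\{m:(m,b)\in E\}$ therefore has measure zero, and so does $E$ by Fubini's theorem. ∎

### Appendix B

**Proof of Proposition 1.** Consider functions $a(m)\cdot u$ in which the entries of $a(m)$ are polynomials in the model probabilities. There is a finite list $\phi_1,\dots,\phi_k$ of them such that each $Q_{t,\tau}$ equals some $\phi_i$ at every point. Indeed, each $-c_t(m)\cdot u$ has this form, and the existence of such a list is preserved by the operations in (4): substitution of $K_{t,o}(m)u$ for $u$, finite sums and finite maxima.

Let $X=\{m\}\times\mathcal B$ in case (a), and $X=L$ in case (b). Restrict the list to $X$, delete repetitions, and put $G=\prod_{i<j}(\phi_i-\phi_j)$. Suppose $\ell\in X$ and $G(\ell)\ne0$, so that the numbers $\phi_i(\ell)$ are distinct. By continuity, on some neighborhood of $\ell$ in $X$ the order of the $\phi_i$ is fixed and each $Q_{t,\tau}$ agrees with a single $\phi_i$. Every $A_t$ is constant on that neighborhood.

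In case (a), the neighborhood contains a point that is not a tie. Hence $\ell$ is not a tie, and $\ell\notin E$. So $E\cap X\subset\{G=0\}$, and each factor of $G$ is a linear form in $b$ that does not vanish identically on $\mathcal B$.

In case (b), the neighborhood is a neighborhood in $L$, so $\ell$ lies in no $\partial F_{t,\tau}$. Thus $E\subset\{G=0\}$. The factors of $G$ are nonzero analytic functions on the connected manifold $M\times\operatorname{aff}(\mathcal B)$. Their product is therefore nonzero, and cannot vanish on all of $L$, which has nonempty interior. ∎

### Appendix C

**Proof of Proposition 2.** We need only check that the functions in (4) are still well defined and continuous. We use the following form of dominated convergence [13]: if measurable functions satisfy $g_i\to g$ and $h_i\to h$ pointwise, $|g_i|\le h_i$, and $\int h_i\to\int h<\infty$, then $\int g_i\to\int g$.

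Let $(m_i,u_i)\to(m,u)$. Taking $h_i=f_j(\cdot\mid\vec s,m_i)$ shows that $\Pr_m(Y(j)\le\tilde y\mid\vec s)$ is continuous in $m$. Hence so is $K_{t,o}(m)$, for every $o$.

Write $\int do$ for summation over $(z,r)$ and integration over $y$, restricted to the outcomes feasible for $\tau$. Their total probability is 1, so $\int|K_{t,o}(m)u|\,do=|u|$.

Let $R=\max|\tilde C|$. Assume inductively that, for every $r>t$, the function $W_r$ is continuous and $|W_r(m,u)|\le(T-r+1)R|u|$. This holds for $r=T$. The integrand in (4) is then measurable and integrable, and $|W_t(m,u)|\le(T-t+1)R|u|$. Now apply the convergence theorem with

$$g_i(o)=W_r\big(m_i,K_{t,o}(m_i)u_i\big),\qquad h_i(o)=TR\,|K_{t,o}(m_i)u_i|.$$

Both sequences converge pointwise to the corresponding expressions at $(m,u)$, and $\int h_i\,do=TR|u_i|\to TR|u|=\int h\,do$. Hence $Q_{t,\tau}$ and $W_t$ are continuous, which completes the induction. The rest of Appendix A applies unchanged. ∎
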